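# Distribution Regression with Wasserstein Targets: Nearly Sharp Limits for All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels on probability measures are often chosen in the hope that they reflect the geometry of optimal transport. We determine how well any kernel can do so. For measures on the unit ball of $\mathbb R^r$, let $\Gamma_r(\varepsilon)$ be the RKHS norm that the best normalised kernel needs to approximate every function $P\mapsto W_2^2(P,Q)$ within $\varepsilon$. For each $r\ge4$ we prove

$$\varepsilon^{\,1-r/2+o(1)}\ \le\ \log\Gamma_r(\varepsilon)\ \le\ \varepsilon^{-r/2-o(1)}.$$

The upper bound comes from a kernel that merely lists a net of templates $Q$, so no kernel improves on the brute-force exponent by more than one. The best worst-case rate of polynomially regularised kernel ridge regression on these targets therefore lies between $(\log T)^{-2/(r-2)-o(1)}$ and $(\log T)^{-2/r+o(1)}$, although a non-kernel estimator learns them at a polynomial rate. We also show that every estimator of $W_2^2$ from $n$ samples, whatever its variance, has worst-case bias at least $n^{-2/(r-2)-o(1)}$. This nearly matches the plug-in estimator. Both results follow from a nearly maximal lower bound on the degree of polynomials that approximate a minimum cut.

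## 1. Introduction

In distribution regression a real label is predicted from a probability measure that is seen only through a bag of samples. The standard method maps measures to a Hilbert space and applies Kernel Ridge Regression (KRR). The map may be a kernel mean embedding (Szabó et al., 2016), the Sliced Wasserstein (SW) embedding (Meunier et al., 2022), or another transport-based construction (Bachoc et al., 2023).

The guarantees for these methods depend on the RKHS norm of the regression function. Meunier et al. (2022) suggest that transport-based kernels make this norm small for targets that depend on the geometry of the input, and they leave the approximation theory open. The most basic such target is the transport cost to a fixed template. Its sliced version can be represented exactly with bounded norm. For the true cost, the natural Gaussian kernel is not positive definite (p.d.) (Feragen et al., 2015), while the universality of other kernels gives no rate. We ask what the best possible kernel achieves.

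Earlier work compares the Wasserstein distance with norms. There are logarithmic distortion bounds for $W_1$ (Naor and Schechtman, 2007; Gartland et al., 2026), obstructions to constant-size sketches (Andoni et al., 2015), and obstructions to coarse embeddings for $p>1$ (Andoni et al., 2018). On bounded sets the usual embeddings are bi-Hölder (see Letrouit and Mérigot, 2026). These results concern distances up to factors or powers, and do not determine the cost of additive approximation in an arbitrary RKHS. For estimating transport costs, the known minimax lower bounds (Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024) concern the risk. They leave open whether minibatch estimators could reach a much smaller bias by accepting a larger variance.

**Contributions.** There are four: 1) we determine the exponent of $\log\Gamma_r(\varepsilon)$ within an additive one; 2) we deduce limits on KRR, on finite-dimensional embeddings and on communication; 3) we show that debiasing cannot remove the curse of dimensionality from minibatch optimal transport; 4) as the main tool, we prove that approximating the minimum cut of a network of size about $N$, within $N/\mathrm{polylog}\,N$, can require polynomials of degree $N^{1-\delta}$ for any $\delta>0$.

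**Paper organisation.** Sec. 2 sets up the problem. Sec. 3 gives the main theorem and derives it from two statements about networks. Sec. 4 draws the consequences. The remaining proofs are in the supplementary material.

## 2. Distribution regression

**Tools and notations.** Let $\Omega_r$ be the closed unit ball of $\mathbb R^r$ and $X$ the set of probability measures on it. We write $W_p$ for the $p$-Wasserstein distance and

$$f_Q(P)=W_2^2(P,Q)\in[0,4].$$

A p.d. kernel $K$ has RKHS $\mathcal H_K$ and feature map $P\mapsto K_P$. It is *normalised* if $K(P,P)\le1$ for all $P$. For $F:\{0,1\}^k\to\mathbb R$, $\deg_\eta F$ is the least degree of a polynomial within $\eta$ of $F$ at every point. The dimension $r$ is fixed, $C_r$ denotes constants depending only on $r$, and $\tilde O$ hides a fixed power of $\log N$.

**Problem set-up.** Pairs $(P_t,y_t)_{t=1}^T$ are drawn i.i.d. from a law $\rho$ with input marginal $\rho_X$ and regression function $f_\rho$. The learner sees $y_t$ and the empirical measure $\hat P_{t,n}$ of $n$ draws from $P_t$. KRR returns

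$$f_{\hat{\mathcal D},\lambda}=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1T\sum_{t=1}^T\big(f(\hat P_{t,n})-y_t\big)^2+\lambda\|f\|_{\mathcal H_K}^2 .$$

The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)$, where $L_K$ is the integral operator of $K$ on $L^2_{\rho_X}$. We consider noiseless labels $y=f_Q(P)$ with $Q$ unknown.

**Definition 1.** $\Gamma_r(\varepsilon)$ is the infimum of the numbers $\Gamma$ for which some normalised kernel $K$ has the following property: for every $Q\in X$ there is $f\in\mathcal H_K$ with $\|f\|_{\mathcal H_K}\le\Gamma$ and $\|f-f_Q\|_\infty\le\varepsilon$.

This is an approximate factorisation norm, as in Linial and Shraibman (2009). For comparison, $\mathrm{SW}_2^2(P,Q)=\|\Phi(P)-\Phi(Q)\|^2$ with $\|\Phi\|\le1$. Expanding the square shows that the sliced analogue of $\Gamma_r(0)$ is below $5$ in every dimension.

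## 3. Kernel approximation of the Wasserstein distance

**Theorem 1.** *Fix $r\ge3$ and $\delta>0$. Let $\varepsilon$ be small enough and put $\underline\Gamma=\exp(\varepsilon^{1-r/2+\delta})$.*

*(a) There is a finite set $X_\varepsilon\subset X$ such that, for every normalised kernel $K$ on $X_\varepsilon$, some $Q\in X_\varepsilon$ satisfies*

$$\max_{P\in X_\varepsilon}|f(P)-f_Q(P)|>\varepsilon\qquad\text{whenever }\|f\|_{\mathcal H_K}\le\underline\Gamma .$$

*In particular $\Gamma_r(\varepsilon)\ge\underline\Gamma$.*

*(b) If $r\ge4$, there is $\mathcal Q\subset X$ with $\log|\mathcal Q|\le\varepsilon^{-r/2-\delta}$ such that every $f_Q$ is uniformly within $\varepsilon$ of some $f_{Q'}$ with $Q'\in\mathcal Q$. Moreover $\Gamma_r(\varepsilon)\le4\sqrt{|\mathcal Q|}$.*

*Proof of (b).* Let $\varphi$ range over convex 1-Lipschitz functions on $\Omega_r$. For $r\ge4$ and $n\ge2$,

$$\mathbb E\,\|f_Q-f_{\hat Q_n}\|_\infty\le4\,\mathbb E\sup_\varphi\Big|\int\varphi\,d(Q-\hat Q_n)\Big|\le C_r\,n^{-2/r}\log n. \tag{1}$$

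The first inequality is Kantorovich duality. The second is the chaining bound of Chizat et al. (2020, proof of Theorem 2). Choose $n$ of order $\varepsilon^{-r/2-\delta/2}$, and let $\mathcal Q$ consist of all $n$-point empirical measures on an $\varepsilon/8$-net of the ball. Rounding atoms to the net costs at most $\varepsilon/2$, and $|\mathcal Q|\le(24/\varepsilon)^{rn}$. The kernel

$$K(P,P')=\frac1{16|\mathcal Q|}\sum_{Q'\in\mathcal Q}f_{Q'}(P)f_{Q'}(P') \tag{2}$$

is normalised, and each $f_{Q'}$ has norm at most $4\sqrt{|\mathcal Q|}$ in its RKHS. ∎

Kernels of the form (2) were proposed by Wu et al. (2018).

**Networks.** A *network* is a directed multigraph with a source $\mathsf s$ and a sink $\mathsf t$. Each arc either has a fixed capacity $c_e\ge0$ or is one of $k$ *switches*. The $i$-th switch has capacity $z_i\in\{0,1\}$. The *value* of the network is its minimum cut, equivalently its maximum flow:

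$$F(z)=\min_\sigma\sum_{e=(a,b)}c_e(\sigma_a-\sigma_b)_+ .$$

Here $\sigma$ assigns $0$ or $1$ to each node, with $\sigma_{\mathsf s}=1$ and $\sigma_{\mathsf t}=0$. The *size* $S$ is the number of arcs plus the sum of the fixed capacities, so $0\le F\le S$.

**Theorem 2.** *For each $\delta>0$ and all large $N$, there is a network of size $\tilde O(N)$ whose value satisfies $\deg_NF\ge N^{1-\delta}$.*

*Proof sketch.* The complete proof is in Appendices A–C. We encode the inputs of a network in the minimum vertex cover of a sparse random graph. The expectation of a monomial in the edges depends on the inputs only through the cycles of that monomial. Splitting the graph into two parts of variable sizes shows that a bounded polynomial of degree $D$ can exploit only about $D^{3/2}/\sqrt N$ cycles. A network of degree $d$ thus yields one of nearly the same size and of degree about $N^{1/3}d^{2/3}$. We then iterate.

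**Proposition 3.** *Let $r\ge3$. Take a network of size $S\ge2$ and split its inputs as $z=(x,y)$. There are finitely supported $P_x,Q_y\in X$, affine in $x$ and $y$ respectively, and an affine function $\phi$, such that*

$$W_2^2(P_x,Q_y)=\phi(x)-\beta F(x,y),\qquad \frac{S^{-1-2/(r-2)}}{C_r\log S}\le\beta\le1 .$$

The proof is in Appendix D.

*Proof of Theorem 1(a).* Take a small $\delta'>0$ and $N=\lceil\varepsilon^{1-r/2+\delta'}\rceil$. Theorem 2 gives a network with $\deg_NF\ge N^{1-\delta'}$ and size $N\le S=\tilde O(N)$.

Replace switch $i$ by two parallel paths of two switches each, with capacities $(x_i,1-y_i)$ and $(1-x_i,y_i)$. The value becomes $F(x\oplus y)$. Proposition 3 gives measures with

$$W_2^2(P_x,Q_y)=\phi(x)-\beta F(x\oplus y),$$

and $\varepsilon/\beta\le N/3$ for small $\varepsilon$. Let $X_\varepsilon$ consist of all the $P_x$ and $Q_y$.

Suppose that each $f_{Q_y}$ is within $\varepsilon$ on $X_\varepsilon$ of some $f_y$ of norm at most $\underline\Gamma$. Put $u(x)=\beta^{-1}(\phi(x),K_{P_x})$ and $v(y)=(1,-f_y)$, and define

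$$\psi(z)=\mathbb E_x\langle u(x),v(x\oplus z)\rangle$$

with $x$ uniform. Then $\|\psi-F\|_\infty\le N/3$. The Fourier coefficients of $\psi$ are $\langle\hat u(I),\hat v(I)\rangle$. Since $|\phi|\le4+S$, Cauchy–Schwarz and Parseval give

$$\sum_I|\hat\psi(I)|\le\Gamma':=N^{O(1)}\underline\Gamma .$$

Average $\psi$ over independent flips of each bit with probability $\gamma=N/(3S)$. One flip changes $F$ by at most $1$, so the average is within $2N/3$ of $F$. Its coefficients are $(1-2\gamma)^{|I|}\hat\psi(I)$. Discarding those with $|I|>\log\Gamma'/(2\gamma)$ costs at most $1$. Hence

$$N^{1-\delta'}\le\deg_NF\le\frac{3S}{2N}\log\Gamma'.$$

If $\delta'$ is small in terms of $\delta$ and $r$, this fails for small $\varepsilon$. ∎

**Remark 4.** Let $r\ge4$ and $p\ge1$. Let $q:[0,2]\to\mathbb R$ be $C^2$ with $q'\ne0$ on $(0,2]$. Theorem 1(a) also holds for the targets $q(W_p(\cdot,Q))$, with $r-1$ in place of $r$ in the exponent (Appendix D.3). This covers $W_1$, $W_2$ and $e^{-\gamma W_2^2}$.

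**Comparison with earlier techniques.** Theorem 2 builds on three ideas.

- Hiding a matching behind layers of decoy vertices is due to Behnezhad et al. (2023). Kapralov et al. (2020) use a related degree padding. Recursive constructions give nearly maximal randomised query bounds (Behnezhad et al., 2024; Azarmehr et al., 2025), but such bounds do not imply degree bounds.
- Extrapolating in a parameter that controls collisions comes from Aaronson and Shi (2004). Ambainis et al. (2011) applied it to graphs.
- The recursion $d\mapsto N^{1/3}d^{2/3}$ is the one that Bun and Thaler (2017) established for constant-depth circuits.

The new step is an encoding that achieves this recursion and can be decoded by a minimum cut. Passing from degree to a matrix norm is standard (see Sherstov, 2011).

## 4. Limits of distribution regression with arbitrary kernels

**Corollary 5.** *In the setting of Theorem 1, the following hold.*

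*(i) For every normalised $K$ there are $Q$ and $\rho_X$ such that $\|f-f_Q\|_{L^2_{\rho_X}}\le\varepsilon$ forces $\|f\|_{\mathcal H_K}>\underline\Gamma$.*

*(ii) Fix $a>0$ and let $T$ be large. For every $n$, every normalised $K$ and every $\lambda\ge T^{-a}$, there are $Q$ and $\rho_X$ for which, surely,*

$$\|f_{\hat{\mathcal D},\lambda}-f_Q\|_{L^2_{\rho_X}}\ge(\log T)^{-2/(r-2)-\delta}.$$

*(iii) For every p.d. kernel and every $\lambda>0$, there are $Q$ and $\rho_X$ for which*

$$\inf_{f\in\mathcal H_K}\Big\{\|f-f_Q\|^2_{L^2_{\rho_X}}+\lambda\|f\|^2_{\mathcal H_K}\Big\}\ge\frac{\varepsilon^2}2\qquad\text{or}\qquad\mathcal N(\lambda)\ge\frac{\underline\Gamma^2}{52}.$$

*Proof.* (i) Take $Q$ from Theorem 1(a). The ball of radius $\underline\Gamma$, restricted to $X_\varepsilon$, is compact and convex. By the minimax theorem,

$$\max_{\rho_X}\min_f\|f-f_Q\|^2_{L^2_{\rho_X}}=\min_f\max_{P\in X_\varepsilon}|f(P)-f_Q(P)|^2>\varepsilon^2,$$

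where $f$ ranges over this ball and $\rho_X$ over laws on $X_\varepsilon$.

(ii) Comparison with $f=0$ gives $\|f_{\hat{\mathcal D},\lambda}\|_{\mathcal H_K}\le4T^{a/2}$. Apply (i) with $\varepsilon=(\log T)^{-2/(r-2)-\delta}$ and a sufficiently small slack in the exponent of $\underline\Gamma$.

(iii) See Appendix E. ∎

Part (iii) shows that a smaller $\lambda$ cannot make both terms of the usual bias–variance bound small.

Part (ii) is nearly attained when $r\ge4$ and the inputs are observed exactly. For $\lambda\le1$, uniform stability (Bousquet and Elisseeff, 2002) bounds the expected excess risk by the infimum in (iii) plus $O(1/(\lambda^2T))$. The kernel (2), with $|\mathcal Q|\le T^{1/6}$ and $\lambda=T^{-1/3}$, therefore has error at most $(\log T)^{-2/r+o(1)}$.

These logarithmic rates are caused by the use of a kernel. By Hoeffding's inequality and (1), least squares on the bags over $\{f_{Q'}:Q'\in\mathcal Q\}$ has expected excess risk

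$$O\Big(\varepsilon^2+\sqrt{\log|\mathcal Q|/T}+n^{-2/r}\log n\Big),$$

which is polynomially small in $T$ and $n$ for a suitable $\varepsilon$.

**Corollary 6.** *In the setting of Theorem 1, the following hold.*

*(i) If $\Phi,\Psi:X\to\mathbb R^D$ satisfy $|\langle\Phi(P),\Psi(Q)\rangle-W_2^2(P,Q)|\le\varepsilon$ for all $P,Q$, then $D\ge\underline\Gamma/5$.*

*(ii) Two parties who hold $P$ and $Q$ and share randomness need at least $\log_2\underline\Gamma-2$ bits to estimate $W_2^2(P,Q)$ with mean absolute error $\varepsilon$.*

*Proof.* (i) Among the vectors $\Phi(P)$, $P\in X_\varepsilon$, choose a basis $\Phi(P_j)$ of their span with maximal volume. By Cramer's rule all coordinates in this basis lie in $[-1,1]$. Also $|\langle\Phi(P_j),\Psi(Q)\rangle|\le5$. This gives a factorisation with norms at most $\sqrt D$ and $5\sqrt D$, to which Theorem 1(a) applies.

(ii) Clip the output to $[0,4]$. Given the randomness, the output of a $b$-bit protocol is a sum over at most $2^b$ transcripts. Each term is a function of $P$ times a function of $Q$, one bounded by $1$ and the other by $4$. The expected output thus has a factorisation with norm product at most $4\cdot2^b$. ∎

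For $r\ge4$, sending an element of $\mathcal Q$ takes $O(\varepsilon^{-r/2-\delta})$ bits, so (ii) is also nearly sharp.

**The bias of a bag.** The next result involves no kernel.

**Theorem 7.** *Fix $r\ge5$ and $\delta>0$. For all large $n$ there is $Q\in X$ such that every function $\widehat W:\Omega_r^n\to\mathbb R$ satisfies*

$$\big|\mathbb E_{P^{\otimes n}}\widehat W-W_2^2(P,Q)\big|\ge n^{-2/(r-2)-\delta}$$

*for some finitely supported $P\in X$.*

*Proof.* Take a small $\delta'$ and $N=\lceil n^{1+2\delta'}\rceil$. Theorem 2 gives a network with $\deg_NF\ge N^{1-\delta'}>n$. Apply Proposition 3 with all inputs in $x$, so that $Q$ is fixed. Since $P_x$ and $\phi$ are affine, $\beta^{-1}(\phi(x)-\mathbb E_{P_x^{\otimes n}}\widehat W)$ is a polynomial of degree at most $n$. At some $x$ it differs from $F$ by more than $N$. There the bias exceeds $\beta N\ge N^{-2/(r-2)}/\mathrm{polylog}\,N$. ∎

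The plug-in estimator has error $O(n^{-2/r})$ for $r\ge5$ (Chizat et al., 2020). No debiasing scheme can therefore gain more than the equivalent of two dimensions, however many minibatches are averaged.

## 5. Conclusion

We have determined, within one power of $1/\varepsilon$, the logarithm of the RKHS norm needed to represent the squared Wasserstein distance. In the worst case, no kernel does much better than a list of templates.

Two questions remain. The first is the exact exponent, which lies in $[r/2-1,r/2]$ for $W_2^2$; we do not claim sharpness for $W_1$. The second concerns the input law. In Corollary 5 it may depend on the template, so we do not bound the risk of unregularised interpolation or of kernels learned from the inputs. Our bounds are also asymptotic, and say nothing about a particular data set.

# Supplementary Material

- Appendix A gives a normal form for networks.
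- Appendix B constructs a random graph that hides labels from its trees.
- Appendix C proves Theorem 2.
- Appendix D proves Proposition 3 and Remark 4.
- Appendix E proves Corollary 5(iii).

We use Chernoff's bound in the following form: a sum $Y$ of independent Bernoulli variables satisfies $\Pr(Y\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EY$.

## A. A normal form

A network is *normal* if each switch $i$ runs from a node $v_i\ne\mathsf t$ to the sink.

**Lemma 8.** *Let $F$ be the value of a network of size $S$ with $k$ switches. There is a normal network of size $O(S)$ whose value becomes $F(z)+k$ when each of its inputs is replaced by a suitable $z_i$ or $1-z_i$.*

*Proof.* For a switch $a\to b$ with input $z$, create a node $c$. Replace the switch by unit arcs $a\to c$, $c\to b$ and $\mathsf s\to c$, a switch $c\to\mathsf t$ with input $z$, and a switch $b\to\mathsf t$ with input $1-z$. Discard loops. These arcs contribute

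$$(\sigma_a-\sigma_c)_++(\sigma_c-\sigma_b)_++(1-\sigma_c)+z\sigma_c+(1-z)\sigma_b .$$

The minimum over $\sigma_c$ is $1+z(\sigma_a-\sigma_b)_+$. ∎

## B. A random graph that hides its labels

Fix integers $L\ge1$ and $M\ge2$.

### B.1 Types and weights

**Two laws.** Consider the divided-difference weights $\omega_t=\prod_{t'\ne t}(t-t')^{-1}$ at the five points $0,1,M,2M,3M$. They annihilate polynomials of degree at most $3$, and their signs are $+,-,+,-,+$. Normalising the positive and negative parts gives a law $\nu_0$ on $\{0,M,3M\}$ and a law $\nu_1$ on $\{1,2M\}$ with the same first three moments. Let $\bar\theta$ be their common mean. We have

$$\nu_0(\theta\ne0)\le\frac{\omega_M+\omega_{3M}}{\omega_0}=\frac3{M-1}+\frac1{3M-1}\le\frac4{M-1}. \tag{3}$$

**Types.** A vertex with *label* $z\in\{0,1\}$ receives a random *type* as follows.

1. Draw a *class* $j\in\{0,\dots,2L+1\}$ with probability $\pi_j=(j+1)/Z$, where $Z=(L+1)(2L+3)$.
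2. Call the vertex *bound* if $j$ is even and positive, or if $j=z=0$. Otherwise call it *free*.
3. For each odd class $j'>j$ draw an independent intensity $\theta_{j'}$. Its law is $\nu_1$ if the vertex is bound and $j'=j+1$, and $\nu_0$ otherwise.

**Weights.** Put $R_0=0$. For $1\le i\le L$ put $R_i=3M(Z+i)$, $\Pi_i=\pi_0+\dots+\pi_{2i-2}$ and

$$\alpha_i=R_i-\frac{\bar\theta\,\Pi_i}{\pi_{2i-1}},\qquad\beta_i=R_i-\frac{(R_i-R_{i-1}-\bar\theta)\Pi_i+\alpha_i\pi_{2i-1}}{\pi_{2i}} .$$

For types $\tau,\tau'$ with classes $j\le j'$, define a symmetric weight by

$$\pi_{j'}\,w(\tau,\tau')=\begin{cases}\theta_{j'}(\tau)&j'\text{ odd},\ j<j',\\ R_i-R_{i-1}-\theta_{2i-1}(\tau)&j'=2i\ge2,\ j\le2i-2,\\ \alpha_i&j'=2i\ge2,\ j=2i-1,\\ \beta_i&j=j'=2i\ge2,\\ 0&\text{otherwise.}\end{cases}$$

Each odd class will force the bound vertices of the preceding class into the vertex cover. The next even class restores regularity.

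**Lemma 9.** *We have $0\le w\le ZR_L$. If $\tau$ has class at most $2i$ and $\tau'$ is a random type with either label, then*

$$\mathbb E\big[w(\tau,\tau')\,\mathbf 1\{\mathrm{class}(\tau')\le2i\}\big]=R_i . \tag{4}$$

*Proof.* Intensities are at most $3M\le R_i-R_{i-1}$. Since $\bar\theta Z\le R_i$, we have $0\le\alpha_i\le R_i$. Next,

$$(R_i-R_{i-1})\Pi_i\le R_i/Z=R_i(\pi_{2i}-\pi_{2i-1}).$$

For $i=1$ this holds because $\Pi_1=1/Z$, and for $i\ge2$ because $3M\le R_i/Z$. Hence $0\le\beta_i\le R_i$, and the bounds on $w$ follow.

Identity (4) is trivial for $i=0$. If $\tau$ has class at most $2i-2$, induction gives $R_{i-1}+\theta_{2i-1}+(R_i-R_{i-1}-\theta_{2i-1})=R_i$. For classes $2i-1$ and $2i$, (4) is the definition of $\alpha_i$ and $\beta_i$, because all intensities have mean $\bar\theta$. ∎

### B.2 Dependence on the labels

Let $H$ be a simple graph with labelled vertices and independent types. Write $e(C)$ and $v(C)$ for the numbers of edges and vertices of a component $C$, and put

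$$t(H)=\mathbb E\prod_{ab\in H}w(\tau_a,\tau_b),\qquad\mathrm{ex}(H)=\sum_C\big(e(C)-v(C)\big)_+,\qquad\mathrm{br}(H)=\sum_a(\deg a-2)_+ .$$

The excess $\mathrm{ex}(H)$ is the maximum of $e-v$ over subgraphs of $H$, including the empty one. It cannot increase when we pass to a subgraph or attach pendant edges.

**Lemma 10.** *If $H$ has fewer than $2^L$ edges, then $t(H)$ is a polynomial of degree at most $2\,\mathrm{ex}(H)$ in the labels.*

*Proof.* Put $\chi_0(a)=1-z_a$, and $\chi_i(a)=\mathbf 1\{\mathrm{class}(a)=2i\}$ for $i\ge1$. For a vertex of class at most $2i$, $\chi_i(a)$ indicates that $\theta_{2i+1}$ has law $\nu_1$.

For a set $Y$ of *marked* vertices, define $t_i(H,Y)$ by inserting into the expectation $t(H)$ the factor $\prod_{a\in Y}\chi_i(a)$ and the indicator that all classes are at most $2i$. Define $t_i^+(H)$ by inserting only the indicator that all classes are at most $2i+1$. With $c_i=2-2^{1-i}$, we claim that for all $H$ and $Y$,

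$$\deg t_i(H,Y)\le2^{-i}|Y|+c_i\,\mathrm{ex}(H), \tag{5}$$

$$\deg t_i^+(H)\le2^{-i-1}\mathrm{br}(H)+c_i\,\mathrm{ex}(H). \tag{6}$$

For $i=0$, (5) holds because $t_0(H,Y)$ is a constant times $\prod_{a\in Y}(1-z_a)$.

*From (5) to (6).* Split the expectation according to the set $B$ of vertices of class $2i+1$. Terms in which $B$ spans an edge vanish. A vertex $a\notin B$ with $d$ neighbours in $B$ contributes a constant times $\theta_{2i+1}(a)^d$, and this intensity occurs nowhere else. Its conditional expectation is affine in $\chi_i(a)$, and is constant if $d\le3$.

So $t_i^+(H)$ is a linear combination of terms $t_i(H-B,Y)$, with coefficients independent of the labels. Every vertex of $Y$ has degree at least $4$ in $H$. Thus $|Y|\le\mathrm{br}(H)/2$, and (6) follows.

*From (6) for $i-1$ to (5) for $i$.* By (4), an unmarked leaf can be deleted at the cost of a factor $R_i$. Repeat this until all leaves are marked. On each component $\sum_a(\deg a-2)=2(e-v)$, so the resulting graph $H'$ satisfies

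$$\mathrm{br}(H')\le|Y|+2\,\mathrm{ex}(H).$$

Split according to the set $B\supseteq Y$ of vertices of class $2i$. Edges inside $B$ have constant weight. By (4), an edge from $a\notin B$ to $B$ has weight

$$\pi_{2i}^{-1}\Big(R_i-\mathbb E_{\tau'}\big[w(\tau_a,\tau')\,\mathbf 1\{\mathrm{class}(\tau')\le2i-1\}\big]\Big),$$

where $\tau'$ is the type of a fresh vertex with label $0$. On expanding the product, each such edge is either deleted or replaced by a pendant edge at $a$. We obtain a linear combination of terms $t_{i-1}^+(H'')$ with $\mathrm{br}(H'')\le\mathrm{br}(H')$ and $\mathrm{ex}(H'')\le\mathrm{ex}(H)$. Each has degree at most

$$2^{-i}\big(|Y|+2\,\mathrm{ex}(H)\big)+c_{i-1}\mathrm{ex}(H),$$

which is (5).

Finally, $t(H)=t_L^+(H)$ and $2^{-L-1}\mathrm{br}(H)<1$. ∎

### B.3 A parameter that counts cycles

Let $U$ and $V$ each consist of $m$ labelled vertices. For real $g\ge4$, let $s_1,s_2>0$ satisfy $s_1+s_2=1$ and $s_1s_2=1/g$. Both are at least $1/g$.

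Give each vertex an independent type and an independent *colour*, equal to $c$ with probability $s_c$. Given these, join $u\in U$ and $v\in V$ independently with probability

$$\frac{M\,w(\tau_u,\tau_v)}{m\,s_c}\quad\text{if both have colour }c,\qquad0\quad\text{if their colours differ.}$$

Put $W=MZR_L$, so that $Mw\le W$. The model is well defined for $g\le m/W$. We write $\xi_{uv}$ for the edge indicators, $\xi_H=\prod_{uv\in H}\xi_{uv}$, and $\mathbb E_g$ for the expectation.

**Lemma 11.** *If $H$ has $e<2^L$ edges, then $\mathbb E_g\xi_H$ is a polynomial in $g$ of degree at most $e$. Its coefficient of $g^j$ has degree at most $4j$ in the labels.*

*Proof.* Each component must have a single colour, so

$$\mathbb E_g\xi_H=(M/m)^e\,t(H)\prod_Cp_{e(C)-v(C)},\qquad p_k=s_1^{-k}+s_2^{-k}.$$

The numbers $1/s_1$ and $1/s_2$ have sum $g$ and product $g$. Therefore $p_{-1}=1$, $p_0=2$ and $p_k=g(p_{k-1}-p_{k-2})$. By induction, for $k\ge0$, $p_k$ is a polynomial of degree at most $k$ divisible by $g^{\lceil k/2\rceil}$. The coefficient of $g^j$ thus vanishes unless $\mathrm{ex}(H)\le2j$. Apply Lemma 10. ∎

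## C. Proof of Theorem 2

**Proposition 12.** *For every $C$ there is $C'$ such that the following holds for large $N$. Given a network of size at most $N\log^CN$ with value $F$, there is one of size at most $N\log^{C'}N$ with value $F'$ such that*

$$\deg_NF\le D^{3/2}N^{-1/2}\log^{C'}N+\log N,\qquad D=\max(1,\deg_NF').$$

By Lemma 8 we may assume that the given network is normal, since substituting $z_i$ or $1-z_i$ cannot raise a degree. Adding switches from a new, otherwise isolated node to $\mathsf t$ does not change the value. After enlarging $C$, we may therefore also assume that the number $k$ of switches is a power of two with $N\le k\le N\log^CN$.

### C.1 The new network

Let $L=\lceil2\log_2N\rceil$, and let $M$ be the least power of two above $\log^{2C+9}N$. Put

$$m=kM=2^\ell,\qquad\kappa=\frac1{2L+2},\qquad A=\kappa M^2\pi_0,\qquad\Delta=12W.$$

Then $W$, $\Delta$ and $A$ are polylogarithmic in $N$. For large $N$ we have $A\ge6$ and $m<2^L$.

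Split $U$ into $k$ blocks of size $M$. Give block $i$ the label $z_i$, and give all of $V$ the label $0$. Let $\pi_{\rm odd}$ be the total probability of the odd classes.

Delete the old switches and multiply the old fixed capacities by $A$. Add the nodes $U\cup V$ and the following arcs:

- $\mathsf s\to v$ and $u\to\mathsf t$ of capacity $M$, for all $v\in V$ and $u\in U$;
- $v_i\to u$ of capacity $\kappa M$, for each $u$ in block $i$;
- $\mathsf s\to v_i$ of capacity $\kappa M^2\pi_{\rm odd}$, for each $i$.

We also need a unit path from $v$ to $u$ whenever $\xi_{uv}=1$. A butterfly provides these paths with few switches. Identify $U$ and $V$ with $\{0,1\}^\ell$. The pair $(u,v)$ visits the *stations*

$$(t;\ u_1\dots u_t\,v_{t+1}\dots v_\ell),\qquad0\le t\le\ell,$$

where the subscripts in this display index bits. Each station is visited by $m$ pairs and has at most two successors.

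Give each station $\Delta$ nodes, called *lanes*. Place a switch from each lane to each lane of each successor station. Add unit arcs from $v$ to all lanes of $(0;v)$, and from all lanes of $(\ell;u)$ to $u$. The resulting network has size $S'=\tilde O(N)$. Let $F'$ be its value.

A graph $\xi$ determines a setting $\zeta(\xi)$ of the switches. At each station, rank the present edges that visit it in a fixed order. Turn on the switch from lane $i$ to lane $j$ exactly when some edge visits the two stations with ranks $i$ and $j$. This setting has two properties:

- Each switch depends on at most $2m$ variables $\xi_{uv}$.
- The active arcs through lanes form internally disjoint paths. An edge whose ranks are all at most $\Delta$ gives a unit path from $v$ to $u$. Every other path has a loose end and contributes nothing to the minimum cut.

### C.2 The new network computes the old one

**Lemma 13.** *There is an affine function $b(z)$ such that, for all $z$,*

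$$|\mathbb E_4F'(\zeta(\xi))-AF(z)-b(z)|\le AN/2 .$$

*Proof.* For $g=4$ the conditional edge probabilities are at most $2W/m$. By Chernoff's bound, the expected number of edges with a rank above $\Delta$ is at most $m^3(\ell+1)2^{-\Delta}\le1$. At an expected cost of $1$, we may treat every edge as a unit arc $v\to u$.

Fix $\sigma$ on the old nodes. Put $h_u=\sigma_u$ on $U$ and $h_v=1-\sigma_v$ on $V$. Write $\sigma(u)=\sigma_{v_i}$ for $u$ in block $i$. The arcs meeting $U\cup V$ contribute

$$\Phi(h)=M\sum_ah_a+\sum_{u,v}\xi_{uv}(1-h_u)(1-h_v)+\kappa M\sum_u\sigma(u)(1-h_u).$$

We compare $\min_h\Phi$ with

$$\Phi^*=M\,\#\{\text{bound vertices}\}+\kappa M\sum_{u\in U\text{ free}}\sigma(u).$$

*Upper bound.* Call a vertex *faulty* if one of its $\nu_0$-intensities is nonzero. Set $h_a=1$ exactly on the bound and the faulty vertices. The weight between any two remaining vertices is zero. Hence $\min\Phi\le\Phi^*+M\,\#\{\text{faulty}\}$. By (3), the last term has expectation $O(mL)$.

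*Lower bound.* Give an edge the load $1/\theta_{j+1}(a)\le1$ if it joins a bound vertex $a$ of class $j$ to a vertex of class $j+1$. Give all other edges load $0$. Let $\mu(a)$ be the total load at $a$. Each loaded edge has exactly one bound end, and $(1-h_u)(1-h_v)\ge\max(0,1-h_u-h_v)$. Therefore

$$\Phi(h)\ge\sum_{a\text{ bound}}\mu(a)+\sum_ah_a\big(M-\mu(a)\big)+\kappa M\sum_u\sigma(u)(1-h_u). \tag{7}$$

Given the type and colour of $a$, the load $\mu(a)$ is a sum of independent variables in $[0,1]$. Its conditional mean $\bar\mu(a)$ is:

- $M$, if $a$ is bound;
- at most $M\pi_{j-1}/\pi_j\le(1-\kappa)M$, if $a$ has odd class $j$;
- $0$, otherwise.

With $\bar\mu$ in place of $\mu$, the right side of (7) is at least $\Phi^*$. The replacement costs at most $2\sum_a|\mu(a)-\bar\mu(a)|$, which has expectation $O(m\sqrt M)$.

*Counting free vertices.* The number of free vertices in block $i$ has mean $M(\pi_{\rm odd}+\pi_0z_i)$ and variance at most $M$. Replacing these numbers by their means in $\Phi^*$ costs $O(m\sqrt M)$ in expectation. After this replacement, block $i$ and the arc $\mathsf s\to v_i$ together contribute a constant plus $Az_i\sigma_{v_i}$. This is $A$ times the contribution of the deleted switch.

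All these error bounds are independent of $\sigma$, so they survive minimisation over $\sigma$. The expected number of bound vertices is affine in $z$. The total expected error is

$$O(mL\sqrt M)=A\cdot O(kL^4/\sqrt M)\le AN/2$$

for large $N$. ∎

### C.3 From switches to edges

Let $p$ be a polynomial of degree at most $D$ within $N$ of $F'$. Then $|p|\le S'+N$ on the whole cube.

**Lemma 14.** *There are an integer $D'=\tilde O(D)$ and a polynomial $\tilde p(\xi)$ of degree at most $D'$ such that, for all $z$,*

$$|\mathbb E_g\,p(\zeta(\xi))-\mathbb E_g\,\tilde p(\xi)|\le1\qquad\text{whenever }4\le g\le G:=\frac m{5WD'\ell}.$$

*Proof.* The Fourier expansion of $p$ has at most $(S'+1)^D$ terms, with coefficients bounded by $S'+N$. Composed with $\zeta$, each character is a $\pm1$-valued function of the variables in a set $E$ of at most $2Dm$ pairs.

Expand this function as $\sum_{H\subseteq E}a_H\xi_H$. Möbius inversion gives $|a_H|\le2^{|H|}$. Keep the terms with $|H|\le D'$. If $Y$ edges of $E$ are present, the error is at most

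$$\min\big(3^Y\mathbf 1\{Y>D'\},\ m^{3D'}\big)\le\min\big(2^{-D'}6^Y,\ m^{3D'}\big).$$

Let $d_u$ be the number of pairs in $E$ containing $u$. Let $d_{u,c}$ count those whose other end has colour $c$. Consider the event

$$\mathcal G=\{d_{u,c}\le\max(6s_cd_u,\,5D'\ell)\text{ for all }u,c\},$$

which depends only on the colours in $V$. By Chernoff's bound it fails with probability at most $2m^{1-5D'}$. Its complement therefore contributes at most $2^{-D'}$ to the expected error.

Put $\lambda_{u,c}=Wd_{u,c}/(ms_c)$ and $\lambda_u=\sum_cs_c\lambda_{u,c}=Wd_u/m$. On $\mathcal G$ we have $\lambda_{u,c}\le\max(6\lambda_u,1)$, because $s_c\ge1/G$. In either case,

$$e^{5\lambda_{u,c}}\le e^{30\lambda_u}+e^5\lambda_{u,c}.$$

Edges are conditionally independent, and the colours in $U$ are independent. Hence, on $\mathcal G$,

$$\mathbb E_g[6^Y\mid\text{colours in }V]\le\prod_u\sum_cs_ce^{5\lambda_{u,c}}\le\prod_u\big(e^{30\lambda_u}+e^5\lambda_u\big)\le\prod_ue^{180\lambda_u}\le e^{360WD}.$$

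Summing over the characters bounds the total expected error by

$$(S'+N)(S'+1)^D\,2^{-D'}\,(1+e^{360WD}).$$

This is at most $1$ for some $D'=O(D(W+\log N))$. ∎

### C.4 Proof of Proposition 12

If $G<8$, then $D\ge N/\mathrm{polylog}\,N$, and the claim follows from $\deg_NF\le k$. Assume that $G\ge8$. Then $D'<m<2^L$, so Lemma 11 gives

$$R_z(g):=\mathbb E_g\,\tilde p(\xi)=\sum_{j\le D'}a_j(z)\,g^j,\qquad\deg a_j\le4j .$$

By Lemma 14, $|R_z|\le B:=S'+N+1$ on $[4,G]$.

Bernstein's growth inequality states that a polynomial of degree $D'$ bounded by $B$ on $[-1,1]$ is bounded at $x\in\mathbb C$ by $B(|x|+|x^2-1|^{1/2})^{D'}$. Rescaling $[4,G]$ to $[-1,1]$ sends the circle $|g|=8$ to within $48/G$ of $-1$. On this circle we therefore have $|R_z|\le B\exp(O(D'/\sqrt G))$. Cauchy's estimate gives

$$\Big|R_z(4)-\sum_{j\le J}a_j(z)4^j\Big|\le B\,e^{O(D'/\sqrt G)}\,2^{-J}.$$

Since $B/N$ is polylogarithmic, the right side is at most $N$ for some

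$$1\le J=O(D'/\sqrt G+\log\log N)=\tilde O(D^{3/2}N^{-1/2})+O(\log\log N).$$

Consider $A^{-1}\big(\sum_{j\le J}a_j(z)4^j-b(z)\big)$. It has degree at most $4J$. By Lemmas 13 and 14, its distance from $F$ is at most $(2N+1)/A+N/2\le N$. ∎

### C.5 Iteration

Let $k_0=\lceil\log N\rceil^4$. Start from an arc $\mathsf s\to v$ of capacity $3N$ and $3Nk_0$ switches $v\to\mathsf t$. Setting the switches equal in groups of $3N$ gives the function $3N\cdot\mathrm{OR}_{k_0}$. Nisan and Szegedy (1994) proved that $\deg_{1/3}\mathrm{OR}_{k_0}=\Omega(\sqrt{k_0})$. This network thus has size $\tilde O(N)$ and $\deg_NF\ge2\log N$ for large $N$.

Proposition 12 turns a degree $d\ge2\log N$ into a degree of at least $N^{1/3}d^{2/3}/\mathrm{polylog}\,N$. After a fixed number $t$ of applications, the size is still $\tilde O(N)$ and the degree is at least $N^{1-(2/3)^t}/\mathrm{polylog}\,N$. Choose $t$ with $(2/3)^t<\delta$. ∎

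## D. Realising a network by optimal transport

### D.1 The geometry

Put $d=r-2$. For an integer $J\ge1$ let $\mathbb G=\{1/J,2/J,\dots,1\}$ and $\eta=J^{-2}$. For $\omega=(\omega_0,\dots,\omega_d)\in\mathbb G^{d+1}$, let $\omega^{(t)}$ be $\omega$ with coordinate $t$ replaced by $0$.

The *sites* of layer $t\in\{0,\dots,d\}$ are the points $(\omega^{(t)},2t)\in\mathbb R^r$. We call $(\omega^{(t)},2t)$ and $(\omega^{(t+1)},2t+2)$ *adjacent*.

**Lemma 15.** *Take a loopless multigraph with $E$ edges and all degrees between $1$ and $6$. If $J\ge C_rE^{1/d}$, its nodes can be placed at distinct sites and its edges realised by internally disjoint paths of $2d$ steps between adjacent sites.*

*Proof.* Choose independent uniform words $a(v),b(e)\in\mathbb G^d$ for the nodes and edges. An incidence $(v,e)$ follows the path

$$\big(b_1(e),\dots,b_t(e),\,0,\,a_{t+1}(v),\dots,a_d(v),\,2t\big),\qquad t=0,\dots,d .$$

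All paths of a node meet in layer $0$, and the two paths of an edge meet in layer $d$. Any other meeting of two paths in a given layer is a bad event. It has probability $J^{-d}$ if the incidences share no word, and at most $1/J$ otherwise.

The bad events involving a given word have total probability at most $6(d+1)(2EJ^{-d}+6/J)\le1/16$. Each event involves at most four words. So the events sharing a word with it have total probability at most $1/4$. Under this condition the asymmetric Lovász local lemma (Molloy and Reed, 2002) gives an outcome with no bad event. ∎

**Lemma 16.** *Let $v,v'$ be adjacent sites and $c,c'\in\{0,\eta\}$. There are $p\in\mathbb R^r$ and $a\in\mathbb R$, both bounded by $C_r$, such that $\|p-\cdot\|^2+a$ equals $c$ at $v$, equals $c'$ at $v'$, and is at least $\eta$ at every other site.*

*Proof.* Let $v,v'$ arise from $\omega$ in layers $t,t+1$. Let $\lambda$ be the affine function with $\lambda(t)=c-\omega_t^2$ and $\lambda(t+1)=c'-\omega_{t+1}^2$. At a site $(y,2t')$ consider

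$$\|\omega-y\|^2+\lambda(t')+4(t'-t)(t'-t-1).$$

Completing the square in $t'$ shows that this has the required form. In layer $t$ it equals $c+\|\omega^{(t)}-y\|^2$, and similarly in layer $t+1$. If $t'$ is at distance $j\ge1$ from $\{t,t+1\}$, it is at least $4j(j+1)-(1+2j)\ge1$. ∎

### D.2 Proof of Proposition 3

By Lemma 8 we may assume that the network is normal. Discard loops and isolated nodes. Add a unit arc $\mathsf t\to v_i$ for each switch, and a *return arc* $e_0:\mathsf t\to\mathsf s$ of capacity $S$. From now on, "arc" means a fixed arc. For every $z$ there exist:

- **a flow** $0\le\varphi_e\le c_e$ with $\varphi_{e_0}=F(z)$, which is conserved at all nodes once $z_i$ units are also sent from each $v_i$ to $\mathsf t$;
- **a cut** $\sigma$, equal to $0$ at $\mathsf t$ and at the tail of $e_0$, and to $1$ at the head of $e_0$, such that

$$\sum_{e=(a,b)}c_e(\sigma_a-\sigma_b)_++\sum_iz_i\sigma_{v_i}=F(z).$$

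For the first, take a maximum flow and saturate each switch using the arc $\mathsf t\to v_i$. For the second, take a minimum cut.

We next reduce the degrees. Replace each node by a balanced binary tree rooted at that node, with one incident arc attached to each leaf. Make each tree edge a pair of opposite arcs, each with the total capacity attached below it. The flow extends along the trees, and the cut extends by being constant on each tree. There are now $O(S)$ arcs, the degrees are at most $6$, and the total capacity is $O(S\log S)$.

Embed this graph by Lemma 15 with $J\le C_rS^{1/d}$. Each arc becomes a directed path with the same capacity, and we call any one segment of the return path $e_0$. The flow and the cut extend again. Every arc now joins adjacent sites.

We build the first measure from points given by Lemma 16, with *reduced cost* $\|p-\cdot\|^2+a$. The second measure lies on sites. A *pin at $v$* is a point with reduced cost $0$ at $v$ and at least $\eta$ elsewhere.

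| Item | First measure | Second measure |
|---|---|---|
| arc $e\ne e_0$ | mass $c_e$, with cost $0$ at both ends | mass $c_e$ at the tail |
| arc $e_0$ | mass $S$, with cost $\eta$ at the tail and $0$ at the head | mass $S$ at the tail |
| input $z_i$ in $x$ | pins of mass $1-z_i$ at $v_i$ and $z_i$ at $\mathsf t$ | mass $1$ at $v_i$ |
| input $z_i$ in $y$ | pin of mass $1$ at $\mathsf t$ | masses $z_i$ at $v_i$ and $1-z_i$ at $\mathsf t$ |

Both measures have the same total mass $\mathfrak m$. It does not depend on $z$, and $S\le\mathfrak m\le C_rS\log S$.

We claim that the optimal reduced cost is $\eta(S-F(z))$. For the upper bound, send each pin to its site. From the point of each arc $e$, send $\varphi_e$ to the head and the rest to the tail. Conservation gives the right marginals. Only $e_0$ incurs a cost, namely $\eta(S-F(z))$.

For the lower bound, use these dual potentials:

- $-\eta\sigma_v$ at a node $v$;
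- $\eta\min(\sigma_a,\sigma_b)$ at the point of an arc $(a,b)\ne e_0$;
- $\eta$ at the point of $e_0$;
- $\eta\sigma_v$ at a pin at $v$.

The potentials of a point and a node always sum to at most $\eta$, and to at most $0$ when the reduced cost is $0$. They are therefore feasible. By the cut identity, their value is $\eta(S-F(z))$.

Normalise the masses and shrink all points into $\Omega_r$ by a factor $c_r\le1$ depending only on $r$. The constants $a$ contribute a term affine in $x$. Hence $W_2^2(P_x,Q_y)=\phi(x)-\beta F(x,y)$ with $\beta=c_r^2\eta/\mathfrak m$. ∎

### D.3 Proof of Remark 4

Carry out the construction in $\mathbb R^{r-1}$. Choose a constant $A_r$ such that $A_r+a>0$ for all the constants $a$. Append the coordinate $\sqrt{A_r+a}$ to each point of the first measure, and $0$ to each site. Squared distances now equal $A_r$ plus the reduced cost.

After shrinking, the $p$-th power of the distance equals $w_0$, equals $w_0+\eta'$, or is at least $w_0+\eta'$, according as the reduced cost is $0$, is $\eta$, or is at least $\eta$. Here $w_0>0$ depends only on $r$ and $p$, and $\eta'\asymp\eta$. The same plan and potentials give

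$$W_p^p(P_x,Q_y)=w_0+\eta'\,(S-F)/\mathfrak m .$$

By Taylor's formula, $q(W_p)=\mathrm{const}-\beta'F+O(\eta^2)$ with $|\beta'|\asymp\eta/\mathfrak m$. In the proof of Theorem 1(a), $\mathfrak m=\tilde O(N)$ and $\eta$ is polynomially small in $N$. The remainder is thus $o(N|\beta'|)$, and that proof applies. ∎

## E. Proof of Corollary 5(iii)

Work in the span of $\{K_P:P\in X_\varepsilon\}$. If it is zero, part (i) gives the claim. For a law $\mu$ on $X_\varepsilon$ put

$$C_\mu=\int K_P\otimes K_P\,d\mu,\qquad\mathcal N_\mu=\operatorname{Tr}\,C_\mu(C_\mu+\lambda)^{-1}.$$

As in the Kiefer–Wolfowitz theorem, choose $\mu$ to maximise $\log\det(C_\mu+\lambda)$. Differentiating towards a point mass gives $\langle K_P,(C_\mu+\lambda)^{-1}K_P\rangle\le\mathcal N_\mu$ for every $P\in X_\varepsilon$. Hence

$$K'(P,P')=\langle K_P,(C_\mu+\lambda)^{-1}K_{P'}\rangle/\mathcal N_\mu$$

is a normalised kernel on $X_\varepsilon$, and

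$$\|f\|^2_{\mathcal H_{K'}}\le\mathcal N_\mu\big(\|f\|^2_{L^2_\mu}+\lambda\|f\|^2_{\mathcal H_K}\big).$$

Apply part (i) to $K'$ to obtain $Q$ and a law $\mu'$. Set $\rho_X=(\mu+\mu')/2$.

Suppose that some $f$ makes the expression in (iii) smaller than $\varepsilon^2/2$. Then $f$ is within $\varepsilon\le1$ of $f_Q$ in both $L^2_\mu$ and $L^2_{\mu'}$. It follows that

$$\underline\Gamma^2<\|f\|^2_{\mathcal H_{K'}}\le26\,\mathcal N_\mu .$$

Finally $C_{\rho_X}\succeq C_\mu/2$, so $\mathcal N(\lambda)\ge\mathcal N_\mu/2\ge\underline\Gamma^2/52$. ∎
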